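# Lower Bounds For Autonomous Exploration From The Growth Of The Reachable Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Lim and Auer (2012), a learner with $A$ actions must find policies for the $S_L$ states that are incrementally reachable in $L$ steps. Every state it reports needs a policy that takes at most $(1+\varepsilon)L$ expected steps. We ask how the cost depends on the number of states just beyond radius $L$. On MDPs with $S_{(1+\eta)L}\le f(\eta)$ for $0\le\eta\le\varepsilon\le1$, we prove a worst-case lower bound of order
$$LA\,\log f(0)\cdot\inf_{0<\eta\le\varepsilon} f(\eta)/\eta^2 .$$
It holds for $A\ge3$ and every nondecreasing $f\ge2$ for which $\log f(\varepsilon)$ is at most a small multiple of $\min\{L,\sqrt{f(0)}\}$. An algorithm that does not know $f$ matches it in expectation, up to logarithmic factors. For fixed accuracy and confidence, we also show that the worst-case cost at a typical radius is $S_LAL^4$, up to factors polylogarithmic in $L$ and $A$ alone.

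**Keywords:** autonomous exploration, reinforcement learning, sample complexity, lower bounds

## 1. Introduction

The exploration bound of Lim and Auer (2012) counts more states than the learner is asked to reach. The task concerns radius $L$, but the bound counts all states within radius $(1+\varepsilon)L$, because borderline states are hard to rule out. The two counts can differ exponentially. A learner can reduce the second count by working at a finer accuracy $\eta<\varepsilon$, and must then pay for the precision. The existing lower bound (Cai et al., 2022) says nothing about this trade-off, since the two counts coincide in its examples.

We determine the trade-off up to logarithmic factors, for all growth profiles in the range stated above. In the worst case, a learner can do little better than to work at the best single accuracy. The proof constructs environments in which all accuracies are equally expensive. Near the starting state there are few places to look, but the evidence is weak. Further out the evidence is stronger, and there are correspondingly more places to look.

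## 2. Problem Definition

An MDP has a countable state space, a starting state $s_0$, $A\ge2$ actions and an unknown transition function $P$. The learner interacts with it along a single trajectory.

**Assumption 1** *One known action,* RESET, *leads from every state to $s_0$.*

Policies may be randomized and may depend on the history. We write $\tau(s|\pi)$ for the expected time that $\pi$ needs to reach $s$ from $s_0$. A policy *on* $\mathcal K$ chooses RESET outside $\mathcal K$.

**Definition 1 (Incremental reachability)** *$\mathcal S_L^\to$ is the smallest set $\mathcal K$ that contains $s_0$ and every state $s$ with $\tau(s|\pi)\le L$ for some policy $\pi$ on $\mathcal K$. Its size is denoted by $S_L$.*

This is equivalent to the original definition by partial orders (Chen et al., 2023, Lemma 1). We use three known facts. The first two come from Proposition 6 of Lim and Auer (2012) and its proof, and the third from Bertsekas and Tsitsiklis (1991).

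- **(F1)** $\mathcal S_L^\to$ can be listed as $g_0=s_0,g_1,\dots$ so that each $g_i$ is reached in at most $L$ expected steps by a policy on $\{g_0,\dots,g_{i-1}\}$.
- **(F2)** $S_L\le4A^{2\lceil L\rceil}$.
- **(F3)** If some policy on a finite set reaches a target in finite expected time, then one deterministic stationary policy on that set minimizes this time from all states.

Throughout, $L\ge1$, $0<\varepsilon\le1$ and $0<\delta\le1/16$. All unspecified constants are absolute.

**Definition 2 (Correctness)** *A* valid answer *is a set $\mathcal K\supseteq\mathcal S_L^\to$ together with policies $\pi_s$ such that $\tau(s|\pi_s)\le(1+\varepsilon)L$ for all $s\in\mathcal K$. A learner is* correct *on an MDP if it stops with a valid answer with probability at least $1-\delta$.*

This is the guarantee in Theorem 8 of Lim and Auer (2012).

**Definition 3 (Growth profile)** *For a nondecreasing $f:[0,\varepsilon]\to[2,\infty)$, let $\mathcal C(f)$ be the class of MDPs with $A$ actions in which $S_{(1+\eta)L}\le f(\eta)$ for all $\eta\in[0,\varepsilon]$. Let*
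$$\Phi(f)=\inf_{0<\eta\le\varepsilon}\frac{f(\eta)}{\eta^2}.$$

### 2.1. Negative Results

Our main result applies even to learners that know $f$ and may fail outside $\mathcal C(f)$.

**Theorem 4** *There is a constant $c>0$ with the following property. Let $A\ge3$ and $\log f(\varepsilon)\le c\min\{L,\sqrt{f(0)}\}$. For every learner that is correct on $\mathcal C(f)$, there is a finite MDP in $\mathcal C(f)$ on which, with probability at least $1/2$, it takes more than*
$$c\,LA\,\Phi(f)\log\frac{f(0)}{\delta}$$
*steps.*

The proof, in Appendix A, hides several paths in a binary tree. The tree can be traversed quickly, but reaching a prescribed state at depth $i$ takes $(1+\eta_i)L$ steps. Along a hidden path it takes only $L$ steps. One experiment at depth $i$ gives information of order $\eta_i^2/L$ about a given path, and only if it picks the right one of about $2^iA$ possibilities. When $\eta_i^2$ is proportional to $2^i$, no depth is a better place to experiment than any other.

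As an example, take $f(\eta)=n+m\eta^\alpha$ with $\alpha>0$. For $\alpha\le2$ we have $\Phi(f)=f(\varepsilon)/\varepsilon^2$, so the learner pays for the whole enlarged set. For $\alpha>2$ and $m\varepsilon^\alpha\ge n$, the value $\Phi(f)$ is within a factor 2 of $n^{1-2/\alpha}m^{2/\alpha}$, which does not involve $\varepsilon$.

The MDP in Theorem 4 is built for one radius. A single MDP can also be hard for most radii of an interval. Here we measure sets of radii by length, and assume that the learner depends measurably on $L$.

**Theorem 5** *There is a constant $c>0$ with the following property. Let $A\ge3$, $L_0\ge1/c$ and $1/L_0\le\rho\le1$. Consider a learner that is correct on all finite MDPs at every radius. There is a finite MDP such that, for at least nine tenths of the radii $L\in[L_0,(1+\rho)L_0]$, the learner takes more than*
$$c\,S_LAL^4/\rho^2$$
*steps with probability at least $1/2$.*

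### 2.2. Positive Results

Earlier upper bounds are too weak to show that these results are tight (see Section 4.6). We therefore analyze an algorithm, ScaleExplore, whose only inputs are $s_0$, the actions, $L$, $\varepsilon$ and $\delta$.

**Theorem 6** ScaleExplore *is correct on every MDP. For every $\eta\in(0,\varepsilon]$, its expected number of steps is*
$$O\!\left(LA\,\frac{S_{(1+\eta)L}}{\eta^2}\,\log\frac{S_{(1+\eta)L}}{\delta}\;\lambda^4\right),\qquad\text{where }\lambda=\log\frac{LA\log(1/\delta)}{\eta}.$$

**Corollary 7** *Fix any MDP, $L_0\ge1$ and $\rho\in(0,1]$. For all but a fraction $\rho$ of the radii $L\in[L_0,2L_0]$, the expected number of steps of* ScaleExplore *is at most*
$$S_LA\left(\frac{L^2}{\varepsilon^2}+\frac{L^4}{\rho^2}\right)\operatorname{polylog}\frac{LA}{\varepsilon\rho\delta}.$$

**Remark 8** For $A\ge3$ the bounds match in three ways.

1. Choose $\eta$ with $f(\eta)/\eta^2\le2\Phi(f)$. On $\mathcal C(f)$, Theorem 6 then gives $O(LA\Phi(f)\log^5(LA\Phi(f)/\delta))$. So Theorem 4 is tight up to logarithmic factors for every profile it covers.
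2. For fixed $\varepsilon$ and $\delta$, Theorem 5 shows that neither exponent in $L^4/\rho^2$ can be lowered in Corollary 7.
3. Lim and Auer suggested the rate $SAL^2/\varepsilon^2$, with $S=S_{(1+\varepsilon)L}$. Theorem 6 and (F2) give this rate up to $\operatorname{polylog}(LA/(\varepsilon\delta))$. Theorem 4 with $f\equiv e^{cL}$ shows that it is necessary for large $L$. Thus it is the right bound among those linear in $S$. If factors of $\log S$ are ignored, the rate is $SAL/\varepsilon^2$.

## 3. Algorithm ScaleExplore

The algorithm works in stages $p=1,2,\dots$. In stage $p$ it runs the procedure of Figure 1 once for each $i=1,\dots,p$, with fresh data and with
$$\eta=2^{1-i}\varepsilon,\qquad T=\lceil2^p/i^2\rceil,\qquad\delta'=4^{-p}\delta .$$
It stops as soon as one of these trials returns an answer.

> **Input:** An accuracy $\eta$, a budget $T$ and a confidence parameter $\delta'$.
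>
> 1. Set $\xi=1/\lceil30/\eta\rceil$, $\theta=\xi/L$, $\iota=\log(2(T+1)^4/\delta')$, $L_1=(1+3\xi)L$, $L_2=(1+12\xi)L$ and $\mathcal K=\{s_0\}$.
> 2. In each round:
>
>    (a) **Planning.** If no candidate $g$ has $V_g(s_0)\le L_1$, return $\mathcal K$ and the stored policies. Otherwise choose such a $g$, and let $\pi$ be its greedy policy.
>
>    (b) **Execution.** Run episodes of $\pi$. Each is preceded by a RESET and lasts until $g$ is reached. The steps prescribed by $\pi$ are *counted*. After each counted step, do (c) and then (d).
>
>    (c) **Replacement.** Update the data as in Section 3.1. If a batch is replaced, end the round immediately.
>
>    (d) **Test.** Suppose the round has had $t$ counted steps and $j$ arrivals at $g$. If $jL_2-t\ge\iota/\theta$, add $g$ to $\mathcal K$, store the policy of Section 3.3, and end the round.
> 3. Give up once $T$ counted steps have been processed.
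>
> **Figure 1:** One trial of ScaleExplore.

Each episode contains a counted step, so a trial takes at most $2T$ steps.

### 3.1. Maintaining the Samples

A *pair* is $x=(s,a)$ with $s\in\mathcal K$ and $a\ne\mathrm{RESET}$. Each pair has a *batch* of $n_x$ next states, which is used for planning, and a *buffer*. Initially the batch is the single artificial entry $s_0$, and the buffer is empty.

Whenever $x$ is executed, the next state is appended to its buffer, and a coin with heads probability $1/(8n_x)$ is tossed. If it shows heads, or if the buffer has $2n_x$ entries, the batch is *replaced*. This means that the old batch is discarded for good, the buffer becomes the batch, and an empty buffer is opened.

We write $\hat P_xV$ for the average of $V$ over the batch, and $P_xV$ for its mean under $P(\cdot|x)$.

### 3.2. Computing Optimistic Policies

The *candidates* are the states outside $\mathcal K$ that occur in a current batch, and a fictitious state $\bot$ that no transition enters.

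Let $[y]_\xi=\max\{0,\xi\lfloor y/\xi\rfloor\}$. For a nonnegative function $V$ on states, put
$$Q(x;V)=\Big[1+\hat P_xV-\frac{\iota}{\theta n_x}\Big]_\xi .$$
For $g\notin\mathcal K$, define $(\mathcal T_gV)(g)=0$ and
$$(\mathcal T_gV)(s)=\min\Big\{4L,\ 1+V(s_0),\ \min_{a\ne\mathrm{RESET}}Q((s,a);V)\Big\}\qquad(s\ne g),$$
where the last term is omitted for $s\notin\mathcal K$.

This operator is monotone. Its iterates from zero increase, are constant outside $\mathcal K\cup\{g\}$, and take values in a fixed finite set. They therefore reach a fixed point $V_g$, and
$$W\ge0\ \text{ and }\ \mathcal T_gW\le W\quad\Longrightarrow\quad V_g\le W.\tag{1}$$
If $g$ occurs in no batch, then $V_g(s_0)=V_\bot(s_0)$.

If $V_g(s_0)\le L_1$, the term $4L$ never attains the minimum. The *greedy policy* chooses an action that attains it, where $1+V_g(s_0)$ stands for RESET. This is a stationary policy on $\mathcal K$.

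### 3.3. Policy Evaluation

The test in Figure 1 cannot exclude that $\pi$ occasionally takes a very long time. The stored policy $\pi_g$ therefore makes a forced RESET with probability $1-e^{-\theta}$ in each step, and otherwise follows $\pi$.

## 4. Analysis of Algorithm ScaleExplore and Proof of Theorem 6

Sections 4.1–4.4 concern one trial. The complete proofs of the lemmas are in Appendix B.

### 4.1. Correctness

**Lemma 9** *With probability at least $1-\delta'$, every stored policy satisfies $\tau(g|\pi_g)\le(1+\eta)L$, the set $\mathcal K$ stays inside $\mathcal S^\to_{(1+\eta)L}$, and a returned set contains $\mathcal S_L^\to$.*

**Proof Sketch** A maximal inequality controls the test. Optimism is needed only for the fixed policies of (F1). ∎

For the next three lemmas, fix an integer $S\ge S_{(1+\eta)L}$ and assume $T\ge\max\{SA,L/\xi\}$. For the analysis, we halt the trial if it is about to add a state outside $\mathcal S^\to_{(1+\eta)L}$. In this halted trial, let $N$ be the number of counted steps. Let $R$ be the number of *updates*, meaning replacements of a batch and additions to $\mathcal K$.

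### 4.2. Bound on the Number of Rounds

At most $R+1$ rounds contain a counted step.

**Lemma 10** $\mathrm E[R]\le3SA\log_2(2+2T/(SA))$.

**Proof Sketch** On average, a replacement increases the logarithm of the batch size by a constant. ∎

### 4.3. Dependence Between Values and Samples

The function $V_g$ depends on the batches to which it is applied. We measure the resulting error by
$$Z(x,V)=\max\big\{0,\ -n_x\big(\theta\hat P_xV+\log P_xe^{-\theta V}\big)\big\}.$$
If counted step $t$ executes a pair $x$, let $n_t$ and $Z_t$ be the values of $n_x$ and $Z(x,V_g)$ just before that step. Sums over $t$ range over these steps.

**Lemma 11** $\mathrm E\sum_t(\iota+Z_t)/n_t=O\big(\iota\,(1+\mathrm E[R])\big)$.

**Proof Sketch** Because of the coins, it suffices to consider each batch at the moment it is discarded. It then affects $V_g$ only through one rounded number. Once the list of updates is fixed, it affects no later value function. ∎

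### 4.4. Regret Bound

**Lemma 12** $\mathrm E[N]=O\big(LSA\,\eta^{-2}\,\iota\log(2+2T/(SA))\big)$.

**Proof Sketch** Up to the errors in Lemma 11, the greedy policy produces arrivals faster than the test demands. Only a bounded surplus can accumulate within one round. ∎

### 4.5. Proof of Theorem 6

**Proof** By Lemma 9, the probability of an invalid answer is at most $\sum_pp4^{-p}\delta\le\delta$. It remains to bound the expected number of steps, which also shows that the algorithm stops almost surely.

Stage $p$ takes $O(2^p)$ steps. Given $\eta$, choose $i$ with $\eta/2<2^{1-i}\varepsilon\le\eta$, so that $i=O(\lambda)$. Put
$$S=S_{(1+\eta)L},\qquad X=LSA/\eta^2,\qquad\mu=\log(S/\delta).$$
By (F2), $\log\mu=O(\lambda)$.

Consider a stage with $2^p=yX\mu\lambda^4$, where $y$ exceeds a large constant $y_0$. Then $p\ge i$. Trial $i$ of this stage has budget $T=\Omega(yX\mu\lambda^2)$, so it meets the assumptions of Section 4.1. For this trial,
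$$\iota=O(\mu\lambda\log y),\qquad\log(2+2T/(SA))=O(\lambda\log y).$$
Lemma 12 gives $\mathrm E[N]/T=O((\log y)^2/y)\le1/8$. By Markov's inequality and Lemma 9, the trial gives up with probability at most $1/8+\delta'\le1/4$, independently of earlier trials.

Let $p_0$ be the first such stage. The expected total number of steps is
$$O\Big(2^{p_0}+\sum_{p\ge p_0}2^p4^{-(p-p_0)}\Big)=O(X\mu\lambda^4).\qquad∎$$

### 4.6. Discussion

Let $S=S_{(1+\varepsilon)L}$, and let $\Gamma$ bound the number of successors of a state-action pair among these states. Lim and Auer (2012) state the bound $\tilde O(SAL^3/\varepsilon^3)$. Later bounds have leading terms $\tilde O(L^3S\Gamma A/\varepsilon^2)$ (Tarbouriech et al., 2020), $\tilde O(LS_{2L}A/\varepsilon^2)$ (Cai et al., 2022) and $\tilde O(LS\Gamma A/\varepsilon^2)$ (Chen et al., 2023). Chen et al. remove $\Gamma$ under an assumption that forces $S=S_L$. These later bounds also have terms quadratic in the number of states, so they do not yield Remark 8. The closest lower bound is $\Omega(LS_LA/\varepsilon^2)$, due to Cai et al., which corresponds to a constant profile.

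Our construction takes from Proposition 4 of Lim and Auer the idea of a tree whose nodes are easy to reach although their individual states are not. Detecting a path planted in a tree was studied by Arias-Castro et al. (2008). The change of measure is standard (Garivier et al., 2019). Logarithmic costs for answering many questions at once appear in Simchowitz et al. (2017) and Zhang et al. (2020).

The algorithm keeps the optimistic choice of targets from UcbExplore. It uses bonuses of order $1/n$, as do Ménard et al. (2021), and its stages follow Levin (1973). Lemma 11 combines the leave-one-out argument of Agarwal et al. (2020) with the union bound over update schedules of Zhang et al. (2024). Its treatment of discarded samples is in the spirit of Moser and Tardos (2010). Corollary 7 uses the idea behind Borel's classical growth lemma.

Our lower bounds are worst-case statements, and an individual MDP with the same growth may be much easier. Their proofs use that every reported state has a valid policy. Some later papers require this only for the states of $\mathcal S_L^\to$, and we do not claim the lower bounds for that weaker objective. The remaining logarithmic gaps are not closed here.

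## Appendix A. Proofs for Section 2

### A.1. The Construction

Fix a scale $L_0$, a depth $d$ with $2d+5\le L_0/4$, and thresholds
$$L_0\le\ell_0\le\ell_1\le\dots\le\ell_d\le5L_0 .$$
Call the actions other than RESET *ordinary*, and let $a_0$ be one of them. Since $A\ge3$, there is at least one other.

A *node* is a binary word of length at most $d$. A *trail* is a triple $(v,a,\ell)$ consisting of a word $v$ of length $d$, an ordinary action $a$, and a *level* $\ell\in[L_0,5L_0]$. It *passes through* all prefixes of $v$, including the empty word and $v$ itself.

A finite list of trails defines an MDP. Besides $s_0$, it has a *block* of 48 states for each node $u$:

- an entry $e_u$;
- a complete binary tree of 31 states, whose leaves are the *gates* $z_{u,1},\dots,z_{u,16}$;
- a *cell* of 16 states $y_{u,1},\dots,y_{u,16}$.

The ordinary actions have the following effects.

1. At $s_0$, each leads to $e_\emptyset$ with probability $2/L_0$, and otherwise stays at $s_0$.
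2. At $e_u$, action $a_0$ leads to a uniformly random state of the cell of $u$. The others lead to the root of the block's tree.
3. At an inner state of that tree, $a_0$ leads to the left child and the others to the right child.
4. At $z_{u,j}$, action $a$ leads to $y_{u,j}$ with probability $p(u,a)$, and otherwise stays at the gate.
5. At $y_{u,j}$, action $a_0$ leads to $e_{u0}$ and the others to $e_{u1}$. If $|u|=d$, all lead to $s_0$.

Let $\ell(u,a)$ be the minimum of $\ell_{|u|}$ and the levels of all trails with action $a$ that pass through $u$. Define $p(u,a)$ by
$$\frac1{p(u,a)}=\ell(u,a)-\frac{L_0}2-2|u|-5.\tag{2}$$
Then $0<p(u,a)\le4/L_0\le1/2$.

**Lemma 13** *Suppose there are $m$ trails, and let $r(\ell)=|\{i:\ell_i\le\ell\}|$.*

*(a) If a trail of level at most $\ell$ passes through $u$, the block of $u$ lies in $\mathcal S_\ell^\to$.*

*(b) If no trail passes through $u$, then $\tau(y_{u,j}|\pi)\ge\ell_{|u|}$ for every $j$ and every policy $\pi$.*

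*(c) $S_\ell\le96\,(2^{r(\ell)}+dm)$ for every $\ell$.*

**Proof** (a) We use induction on $|u|$. By passing through the cells of the proper prefixes of $u$, a policy reaches $e_u$ in $L_0/2+2|u|$ expected steps. The states of the block's tree can then be added from the root downwards, as they need at most five more steps. Finally, repeating the trail's action $a$ at $z_{u,j}$ reaches $y_{u,j}$. By (2), the total expected time is $\ell(u,a)\le\ell$. Each of these policies uses only states added before its target.

(b) Put $i=|u|$, $y=y_{u,j}$, $z=z_{u,j}$ and $w=\ell_i-L_0/2-2i-5$. Let $D(s)$ be the length of a shortest path from $s$ to $z$ that uses transitions of positive probability and avoids $s_0$. If there is none, let $D(s)=\infty$. Define
$$\phi(y)=0,\qquad\phi(s_0)=\ell_i,\qquad\phi(s)=\min\{\ell_i,\,w+D(s)\}\ \text{ otherwise}.$$
No step from a state other than $y$ decreases $\phi$ by more than 1 in expectation:

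- An ordinary action at $s_0$ decreases it by $L_0/2$ with probability $2/L_0$.
- An ordinary action at $z$ decreases it by $w$ with probability $1/w$.
- After $a_0$ at $e_u$, its mean is $\frac{15}{16}\ell_i\ge\ell_i-L_0/2\ge\phi(e_u)$.
- No other step can enter $y$, and every other step decreases $\phi$ by at most 1.

Since $\phi$ is bounded, optional stopping gives $\tau(y|\pi)\ge\phi(s_0)=\ell_i$.

(c) A block other than the root's can be entered only by an ordinary action in its parent's cell. So if the block meets $\mathcal S_\ell^\to$, that cell does too. By (b), the parent then lies on a trail or has depth less than $r(\ell)$. Hence at most $2^{r(\ell)+1}-1+2dm$ blocks meet $\mathcal S_\ell^\to$. Counting their states and $s_0$ gives the bound. ∎

### A.2. Change of Measure

A *random trail* of a given level has a uniformly random word and an independent, uniformly random ordinary action.

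**Lemma 14** *Let $L_0\le\ell^*\le L$ and $\ell_d>(1+\varepsilon)L$. Fix $m$ trails and an integer $k\ge1$. Suppose a learner is correct at radius $L$ on every MDP obtained by adding $k$ trails of level $\ell^*$. Run it instead on the MDP obtained by adding $k-1$ independent random trails of level $\ell^*$. The probability that it gives a valid answer within $t$ steps is at most*
$$\frac{m+k}{2^d}+\frac{\kappa t+\log2}{\log(k/\delta)},\qquad\text{where }\ \kappa=\frac{128}{(A-1)L_0^3}\max_{0\le i\le d}\frac{(\ell_i-\ell^*)_+^2}{2^i}.$$

**Proof** Draw $k$ independent random trails of level $\ell^*$, with words $v_1,\dots,v_k$. Let $\mathbb P$ be the joint law of these trails, the learner's random bits and its first $t$ steps, when all $k$ trails are added. Let $\mathbb P_j$ be the same law when trail $j$ is drawn but left out of the MDP. Under every $\mathbb P_j$, the MDP has the distribution in the statement.

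Let $E_j$ be the event that the learner stops within $t$ steps, omits $y_{v_j,1}$ from its answer, and includes $y_{v_l,1}$ for all $l\ne j$. These events are disjoint. By Lemma 13(a), each is an error under $\mathbb P$. We can therefore fix $j$ with
$$\mathbb P(E_j)\le\delta/k.\tag{3}$$

Under $\mathbb P_j$, the word $v_j$ coincides with the word of another trail with probability at most $(m+k)/2^d$. If it does not, then by Lemma 13(a) and (b), a valid answer within $t$ steps implies $E_j$. It remains to bound $\mathbb P_j(E_j)$.

Adding trail $j$ changes only transitions at gates. Suppose it raises a success probability at depth $i$ from $p$ to $p'$. By (2), $p'-p\le pp'(\ell_i-\ell^*)_+$. The relative entropy of that transition satisfies
$$\mathrm{kl}(p,p')\le\frac{(p'-p)^2}{p'(1-p')}\le2(p')^3(\ell_i-\ell^*)_+^2\le\frac{128\,(\ell_i-\ell^*)_+^2}{L_0^3}.$$
Under $\mathbb P_j$, trail $j$ is independent of the other trails and of the learner's history. It therefore matches the node and action of a step at depth $i$ with probability at most $2^{-i}/(A-1)$. The chain rule gives $\mathrm{KL}(\mathbb P_j\|\mathbb P)\le\kappa t$. By data processing and (3),
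$$\kappa t\ \ge\ \mathrm{kl}\big(\mathbb P_j(E_j),\mathbb P(E_j)\big)\ \ge\ \mathbb P_j(E_j)\log(k/\delta)-\log2.\qquad∎$$

### A.3. Proof of Theorem 4

**Proof** Write $\Phi=\Phi(f)$. We have $f(\eta)\ge\Phi\eta^2$ for all $\eta\in[0,\varepsilon]$, and $f(0)\le\Phi\varepsilon^2\le f(\varepsilon)$. For small $c$, the hypothesis makes both $L$ and $f(0)$ larger than any required constant. Choose
$$L_0=\ell^*=L,\qquad d=\Big\lfloor\log_2\frac{\Phi\varepsilon^2}{96}\Big\rfloor,\qquad\ell_i=\big(1+2\varepsilon\,2^{(i-d)/2}\big)L,\qquad k=\big\lfloor\sqrt{f(0)}\big\rfloor.$$
Then $\ell_d=(1+2\varepsilon)L$. Since $f(0)/192<2^d\le f(\varepsilon)$, a small enough $c$ ensures
$$2d+5\le L/4,\qquad96\le96dk\le f(0)/2,\qquad k/2^d\le1/16.$$

We first show that every MDP with at most $k$ trails lies in $\mathcal C(f)$. Let $\eta\in[0,\varepsilon]$ and $r=r((1+\eta)L)$. If $r=0$, then $96\cdot2^r\le f(0)/2$. If $r\ge1$, then $2\varepsilon\,2^{(r-1-d)/2}\le\eta$, and so
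$$96\cdot2^r\le\frac{48\cdot2^d\eta^2}{\varepsilon^2}\le\frac{\Phi\eta^2}2\le\frac{f(\eta)}2 .$$
In both cases Lemma 13(c) gives $S_{(1+\eta)L}\le f(\eta)$.

Now apply Lemma 14 with $m=0$. All depths contribute equally to $\kappa$, and
$$\kappa=\frac{512\,\varepsilon^2}{(A-1)L\,2^d}=O\Big(\frac1{LA\Phi}\Big).$$
Let $t=\log(k/\delta)/(8\kappa)$. The probability of a valid answer within $t$ steps is at most $\frac1{16}+\frac18+\frac14=\frac7{16}$. The same bound holds for some fixed choice of the $k-1$ trails.

This MDP belongs to $\mathcal C(f)$, so an invalid answer has probability at most $1/16$. With probability at least $1/2$, the learner therefore takes more than $t=\Omega(LA\Phi\log(f(0)/\delta))$ steps. ∎

### A.4. Proof of Theorem 5

**Proof** Take $L_0$ large, and put
$$n=\lfloor L_0/25\rfloor,\qquad d=3n,\qquad h=\rho L_0/n,\qquad k=2^{\lfloor n/2\rfloor}.$$
Then $2d+5\le L_0/4$ and $1/n\le h\le26\rho$. Use the thresholds
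$$\ell_i=L_0+h\,(i-n)_+\quad(i<d),\qquad\ell_d=5L_0.$$
For each $q=n,\dots,2n-1$, add $k-1$ independent random trails of level $\ell_q$.

Fix $L\in[L_0,(1+\rho)L_0)$, and choose $q$ in this range with $\ell_q\le L<\ell_{q+1}$. Then $r(L)=q+1$ and $(1+\varepsilon)L<\ell_d$. Since $dnk\le2^n$, Lemma 13(c) gives
$$S_L\le288\cdot2^q\tag{4}$$
for every choice of the trails.

For $i<d$ we have $2^{-i}(\ell_i-\ell_q)_+^2\le2h^22^{-q}$, because $j^22^{-j}\le2$ for $j\ge0$. The same bound holds for $i=d$, because $2^n\ge8L_0^2n^2$. Condition on the trails of the other levels, and apply Lemma 14 with $\ell^*=\ell_q$. Here
$$\kappa=O\Big(\frac{\rho^2}{2^qAL_0^3}\Big).$$
Let $t_L=(\log k)/(100\kappa)$. For large $L_0$, the probability of a valid answer within $t_L$ steps is at most $1/40$. By (4) and $\log k=\Omega(L_0)$, we have $t_L=\Omega(S_LAL^4/\rho^2)$.

The distribution of the MDP does not depend on $L$. So there is a fixed choice of all trails for which this probability, averaged over $L$, is at most $1/40$. By Markov's inequality it is at most $1/4$ for nine tenths of the radii. Adding the error probability $\delta\le1/16$ proves the theorem. ∎

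### A.5. Proof of Corollary 7

**Proof** Let $\sigma=\log_2(2S_{3L_0})$, which is $O(L_0\log A)$ by (F2). Let $h=\rho L_0/\sigma\le L_0$. Then
$$\int_{L_0}^{2L_0}\log_2\frac{S_{L+h}}{S_L}\,dL\ \le\ \int_{2L_0}^{2L_0+h}\log_2S_L\,dL\ \le\ \rho L_0 .$$
The first integrand is nonnegative. Hence $S_{L+h}\le2S_L$ outside a set of length at most $\rho L_0$. For these radii, apply Theorem 6 with $\eta=\min\{\varepsilon,h/L\}$. The claim follows from $\eta^{-2}\le\varepsilon^{-2}+4\sigma^2/\rho^2$ and $\log S_{L+h}\le\sigma$. ∎

## Appendix B. Proofs for Section 4

We realize the transitions by independent *streams*, one for each state and action other than RESET. The stream of $x$ consists of independent draws from $P(\cdot|x)$, and the $j$-th execution of $x$ reads its $j$-th entry. After the artificial batch, the batches of $x$ are consecutive disjoint segments of its stream. The randomness for the coins is drawn in advance in the same way.

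### B.1. Proof of Lemma 9

**Proof** *Stored policies.* Condition on the history at the start of a round, and imagine that the round continues forever. Its episode lengths $\tau_1,\tau_2,\dots$ are independent and identically distributed, and possibly infinite. Let $u=\mathrm E[e^{-\theta\tau_1}]$.

If $u\le e^{-\theta L_2}$, then $\exp(\theta(jL_2-\tau_1-\dots-\tau_j))$ is a nonnegative supermartingale that starts at 1. By Ville's maximal inequality, the test is then passed with probability at most $e^{-\iota}$. At most $T$ rounds contain a step. So with probability at least $1-\delta'/2$, every accepted policy has $u>e^{-\theta L_2}$.

Under $\pi_g$, an attempt from $s_0$ reaches $g$ before the next forced RESET with probability $u$. The expected number of forced RESETs before arrival is thus $1/u-1$. It also equals $(1-e^{-\theta})\,\tau(g|\pi_g)$. Hence
$$\tau(g|\pi_g)\le\frac{e^{\theta L_2}-1}{1-e^{-\theta}}\le L_2e^{\theta(L_2+1)}\le Le^{15\xi}\le(1+\eta)L.$$
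Since $\pi_g$ is a policy on the current $\mathcal K$, induction gives $\mathcal K\subseteq\mathcal S^\to_{(1+\eta)L}$.

*Optimism.* Take the list in (F1), and fix $g=g_i$ with $1\le i\le T+1$. By (F3), there is an optimal stationary policy $\pi^*$ on $\{g_0,\dots,g_{i-1}\}$ for this target. Its expected hitting times $H$ satisfy $H(s_0)\le L$ and, because of RESET, $H\le L+1\le2L$. Put
$$\alpha=\frac{\theta}{1-2\xi},\qquad W=\frac1\theta\log(1+\alpha H).$$
Then $W(g)=0$ and $W(s_0)\le L/(1-2\xi)\le L_1$. Also $\theta(1+\alpha H)\le\alpha$. For $s\ne g$ and $x=(s,\pi^*(s))$, it follows that
$$P_xe^{\theta W}=1+\alpha H(s)-\alpha\le(1-\theta)\,e^{\theta W(s)}\le e^{\theta(W(s)-1)}.\tag{5}$$

Suppose $\pi^*(s)\ne\mathrm{RESET}$. By (5) and Markov's inequality, the average of $W$ over a fixed segment of length $n$ in the stream of $x$ exceeds $W(s)-1+\iota/(\theta n)$ with probability at most $e^{-\iota}$. There are at most $(T+1)^4$ choices of $i$, $s$ and a segment within the first $T$ entries. With probability at least $1-\delta'/2$, none of these deviations occurs.

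Assume this, and suppose that $\mathcal S_L^\to\not\subseteq\mathcal K$ in some planning step. Let $g=g_i$ be the first missing state, so that $i\le|\mathcal K|\le T+1$. We check that $(\mathcal T_gW)(s)\le W(s)$ for $s\ne g$.

- If $\pi^*(s)=\mathrm{RESET}$, then (5) gives $1+W(s_0)\le W(s)$.
- Otherwise $s\in\mathcal K$. If the batch of $x$ comes from its stream, the deviation bound gives $Q(x;W)\le W(s)$.
- If the batch is artificial, then $Q(x;W)=0$, since $\iota/\theta\ge30L$.

By (1), $V_g(s_0)\le L_1$. So either $g$ or $\bot$ is an eligible candidate, and the trial does not return. ∎

### B.2. Proof of Lemma 10

**Proof** Suppose a batch of size $n$ is installed. If the pair were executed indefinitely, the next batch would have size $n'=\min\{G,2n\}$. Here $G$ is geometric with parameter $1/(8n)$ and independent of the past. Therefore
$$\mathrm E\log_2\frac{2n}{n'}\le\sum_{j\ge0}\Pr\big(G<2n\,2^{-j}\big)\le\sum_{j\ge0}\frac{2^{-j}}4=\frac12,$$
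so $\log_2(n'/n)$ has conditional mean at least $1/2$.

Let $N_x$ be the number of executions of $x$. The sum of $\log_2(n'/n)$ over all installed batches of $x$, including the artificial one, telescopes to at most $\log_2(2+2N_x)$. There are at most $SA$ pairs, and $\sum_xN_x\le T$. By concavity, the total over all pairs is at most $SA\log_2(2+2T/(SA))$.

The expected number of installed batches is thus at most twice this quantity. There are at most $S$ additions to $\mathcal K$. ∎

### B.3. Proof of Lemma 11

**Proof** The *record* of the trial lists its updates in order. An addition is described by the added state, and a replacement by the pair and the new batch size. Each update has at most $SAT\le T^2$ possible descriptions.

*A fixed record.* Fix a possible record of length $r$, without conditioning on its occurrence. It specifies $\mathcal K$ and the stream positions of all batches before each update. If update $j$ is an addition, let $Y_j=0$. If it replaces the batch of $x$, let
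$$Y_j=\max_{g\text{ candidate}}Z(x,V_g),$$
computed from the set and the batches just before that update. Each $Y_j$ is a function of the streams.

We claim that
$$\mathrm E\big[e^{Y_j}\,\big|\,\text{all stream entries outside the batch discarded in update }j\big]\le25T^2.\tag{6}$$
For an addition or an artificial batch, this follows from $Y_j\le4L\theta\le1$.

In the remaining case, let $V_{g,q}$ be defined like $V_g$, but with $Q(x;\cdot)$ replaced by the constant $q$. For given $g$ and $q$, this function does not depend on the batch of $x$. We show that $V_g=V_{g,q}$ when $q=Q(x;V_g)$.

For this $q$, the function $V_g$ is a fixed point of the modified operator, so $V_{g,q}\le V_g$. By monotonicity $Q(x;V_{g,q})\le q$, and hence $\mathcal T_gV_{g,q}\le V_{g,q}$. Now (1) gives $V_g\le V_{g,q}$.

The number $q$ is a multiple of $\xi$ in $[0,5L]$, so it has at most $6T$ possible values. A candidate is either $\bot$ or the entry at one of at most $T$ batch positions. Fix a value of $q$ and one of these $T+1$ descriptions of $g$, ignoring the term if the entry lies in $\mathcal K$. Let $s'_1,\dots,s'_n$ be the batch of $x$, and let $V=V_{g,q}$. Then
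$$\exp\big(-n(\theta\hat P_xV+\log P_xe^{-\theta V})\big)=\prod_{l=1}^n\frac{e^{-\theta V(s'_l)}}{P_xe^{-\theta V}}.$$
If $g$ is $\bot$ or is described by a position outside this batch, the product has conditional mean 1. If the position lies in this batch, condition on its entry as well. Its own factor is at most $e^{4\xi}\le2$, and the other factors are independent with mean 1.

Summing over all choices bounds the left side of (6) by $1+12T(T+1)\le25T^2$. This proves the claim.

The batch discarded in update $j$ does not enter $Y_{j+1},\dots,Y_r$. We may therefore apply (6) for $j=1,2,\dots,r$ in turn, and obtain
$$\mathrm E\exp(Y_1+\dots+Y_r)\le(25T^2)^r.$$

*The actual record.* Let $Y$ be the sum of the $Y_j$ for the record that occurs. Bounding its term by the sum over all possible records gives
$$\mathrm E\big[(50T^4)^{-R}e^Y\big]\le\sum_{r\ge0}(50T^4)^{-r}\,T^{2r}\,(25T^2)^r=2.$$
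By Jensen's inequality,
$$\mathrm E[Y]\le\log2+\mathrm E[R]\log(50T^4)=O\big(\iota\,(1+\mathrm E[R])\big).$$

Finally, $Z_t$ and $n_t$ are determined before the coin of step $t$ is tossed. Heads causes a replacement whose $Y_j$ is at least $Z_t$. Therefore
$$\mathrm E\sum_t\frac{\iota+Z_t}{8n_t}=\mathrm E\sum_t(\iota+Z_t)\,\mathbf 1\{\text{heads at step }t\}\le\iota\,\mathrm E[R]+\mathrm E[Y].\qquad∎$$

### B.4. Proof of Lemma 12

**Proof** Within a round, write $V=V_g$ and $U=e^{-\theta V}$. Then $1-4\xi\le U\le1$.

Suppose counted step $t$ executes the pair $x=(s,a)$. Since the policy is greedy,
$$V(s)\ge1-\xi+\hat P_xV-\frac{\iota}{\theta n_t}.$$
By the definition of $Z_t$,
$$\log P_xU\ \ge\ -\theta\hat P_xV-\frac{Z_t}{n_t}\ \ge\ \log U(s)+\theta(1-\xi)-\frac{\iota+Z_t}{n_t}.$$
Using $e^y\ge1+y$ and the range of $U$, we get
$$P_xU-U(s)\ge\theta(1-5\xi)-\frac{\iota+Z_t}{n_t}.\tag{7}$$
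For a counted RESET we have $U(s_0)=e^\theta U(s)$, so (7) holds without its last term.

Now consider a round with $m$ counted steps and $j$ arrivals. The test was not passed before its last step, so $jL_2\le m+\iota/\theta+L_2$. The round has at most $j+1$ episodes. In each of them, the increments of $U$ sum to at most $1-U(s_0)\le\theta L_1$. Since $L_1/L_2\le1-6\xi$, the increments over all counted steps of the round sum to at most
$$(j+1)\,\theta L_1\le\theta(1-6\xi)\,m+2\iota.\tag{8}$$

Sum (8) over the at most $R+1$ rounds and take expectations. As $N\le T$, the expected sum of the increments equals the expected sum of their conditional means. Comparison with (7) gives
$$\theta\xi\,\mathrm E[N]\le2\iota\,(\mathrm E[R]+1)+\mathrm E\sum_t\frac{\iota+Z_t}{n_t}.$$
Since $\theta\xi=\Omega(\eta^2/L)$, Lemmas 10 and 11 complete the proof. ∎
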